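# Private Functional Linear Regression on a Shared Random Grid: Minimax Rates under an Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax prediction risk of functional linear regression under $\rho$-zero concentrated differential privacy, $\rho\le1$, when all $n$ curves are measured with noise at the same $m$ uniformly drawn points. Curves and errors are Gaussian. In the Fourier basis, the unknown covariance need not be diagonal, but lies between two multiples of $\mathrm{diag}(j^{-\gamma})$, $\gamma>1$. The slope satisfies $\sum_j j^\alpha\beta_j^2\le R^2$, $\alpha>0$. With $r=\gamma+\alpha$, the rate has five terms, one of which does not decrease with $n$. That term is $m^{-r(\gamma+1)/(r+1)}$ for $\alpha>1$ and $m^{-r^2/(r+\alpha)}$ for $\alpha<1$, with a logarithmic factor at $\alpha=1$.

In this model, no grid drawn in advance has a smaller order of grid error, and every deterministic grid has a polynomially larger one. Choosing the points sequentially reduces it exactly when $\alpha\le1$. The common-design bound of Li and Cai (2025) can therefore be improved by a power of $m$ when $\alpha<(\gamma+1)^2$. When $\alpha>(\gamma+1)^2$, no estimator attains that bound uniformly over the model, even without privacy.

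## 1 Introduction

Sensitive functional data are often recorded on a schedule common to all subjects. Recruiting more subjects reduces both sampling error and the noise needed for privacy, but it reveals nothing about the times omitted from the schedule. Some error therefore remains at every sample size.

Li and Cai (2025) study functional linear regression (FLR) under differential privacy. For complete curves they give upper and lower bounds that agree up to logarithms. For discrete measurements they give upper bounds only. Their common design has a distinctive feature: the shared points are drawn at random. We ask how small the error can be under that design.

Two effects compete.

- *Prediction requires integrals of the curves.* Random points can integrate a function more accurately than they can reconstruct it.
- *The covariance is unknown.* Variation between the grid points may be correlated with variation that is observed, which confounds many coefficients of the slope at once.

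Balancing these effects gives the exact order of the grid error.

### 1.1 Problem Formulation

Identify $[0,1)$ with the circle, and let $(e_j)_{j\ge1}$ be the real Fourier basis in order of increasing frequency. Put $\|f\|_s^2=\sum_jj^{2s}f_j^2$, so that $\|\cdot\|_0$ is the $L^2$ norm. We observe
$$
y_i=\int X_i\beta+\varepsilon_i,\qquad z_{il}=X_i(t_l)+\varepsilon_{il},\qquad i\le n,\ l\le m.
$$
The $X_i$ are i.i.d. centered continuous Gaussian processes with covariance operator $\Sigma$. The errors $\varepsilon_i\sim N(0,\sigma^2)$ and $\varepsilon_{il}\sim N(0,\sigma_{\rm x}^2)$ are independent of each other and of the curves.

Fix $\gamma>1$, $K>1$ and $\alpha,R,\sigma,\sigma_{\rm x}>0$. Write
$$
a=\gamma/2,\qquad r=\gamma+\alpha,\qquad \Lambda=\mathrm{diag}(j^{-\gamma}).
$$
Our model is
$$
\mathcal P=\{(\Sigma,\beta):K^{-1}\Lambda\preceq\Sigma\preceq K\Lambda,\ \|\beta\|_{\alpha/2}\le R\}.\tag{1}
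$$
A predictor $\hat\zeta$, which may be nonlinear, has excess risk
$$
\mathcal R(\hat\zeta)=\mathbb E_{X_{\rm new}}\Big(\hat\zeta(X_{\rm new})-\int X_{\rm new}\beta\Big)^2.
$$

A grid is *drawn in advance* if it is independent of the curves and errors and its law does not depend on $(\Sigma,\beta)$. The *uniform common design* is the case of i.i.d. uniform points. A grid is *sequential* if each point may depend on auxiliary randomness, the responses, and all measurements at earlier points. Expected risks average over the grid.

**Definition 1.1** (Bun and Steinke, 2016). An algorithm is $\rho$-zCDP if, for every $\lambda>1$, replacing one subject's record changes its output law by at most $\rho\lambda$ in Rényi divergence of order $\lambda$.

A grid drawn in advance is the same for neighboring data sets. Throughout, $0<\rho\le1$.

### 1.2 Our Contribution

Define
$$
\Delta_m=\begin{cases}
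m^{-r^2/(r+\alpha)},&\alpha<1,\\[2pt]
\big(m^{\gamma+1}/\log(em)\big)^{-r/(r+1)},&\alpha=1,\\[2pt]
m^{-r(\gamma+1)/(r+1)},&\alpha>1.
\end{cases}
$$
Under the uniform common design, we prove that the private minimax risk over $\mathcal P$ has order
$$
\mathfrak R=1\wedge\Big\{n^{-\frac r{r+1}}+(nm)^{-\frac r{r+\gamma+1}}+(\rho n^2)^{-\frac r{r+2}}+(\rho n^2m)^{-\frac r{r+\gamma+2}}+\Delta_m\Big\}.\tag{2}
$$

The main finding is the last term. For $\alpha>1$, a shared random grid caps the effective sample size at $m^{\gamma+1}$. For $\alpha\le1$, the slope can have tall peaks that a grid drawn in advance cannot anticipate, and the rate changes.

The lower bound $\Delta_m$ holds for every grid drawn in advance and does not require privacy. Deterministic grids incur the larger error $m^{-\gamma}$. For sequential grids, the optimal grid error is $m^{-r(\gamma+1)/(r+1)}$ for all $\alpha>0$, and two stages suffice.

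### 1.3 Related Work

**Discretely observed curves.** Cai and Yuan (2011) compared common and independent designs for mean estimation. For FLR, Yan and Yao (2026) obtain minimax rates with the first two terms of (2). Cai and Li (2026) give matching bounds under two sampling schemes when the eigenfunctions are trigonometric. Our hard instances have unknown eigenfunctions and lie outside that model. Sphabmixay (2026) studies estimators based on Riemann sums. Covariance link conditions like (1) appear in Cardot and Johannes (2010). To our knowledge, the rate $\Delta_m$ is new, even without privacy.

**Randomized integration.** The gain of $m^{-1/2}$ from randomization, and the use of randomly weighted bumps to prove its optimality, go back to Bakhvalov (1959). Krieg, Novak and Sonnleitner (2022) obtain optimal rates from i.i.d. points. Heinrich and Mathé (1993) study the Monte Carlo complexity of integral equations of the second kind, and Heinrich (2024) shows that adaptive sampling can help in parametric integration. We use these ideas in an ill-posed problem whose operator is an unknown covariance.

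**Differential privacy.** The third term of (2) is due to Li and Cai (2025). Analogues of the fourth occur in Xue, Lin and Yu (2024). We use noisy gradient steps as in Cai, Wang and Zhang (2021), with growing batches as in Feldman, Koren and Talwar (2020). Our lower bounds for the privacy terms use the score attack of Cai, Wang and Zhang (2023) together with the van Trees inequality, following Cai, Chakraborty and Vuursteen (2024).

### 1.4 Organization of the Paper

Section 2 constructs the integration rules. Section 3 gives the estimator, the lower bounds and their consequences. Section 4 discusses limitations. All proofs are in the appendices.

**Notations.** Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\gamma,\alpha,K,R,\sigma,\sigma_{\rm x}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Functions are identified with signed measures through their densities. For signed measures, put $\langle\mu,\nu\rangle_\Sigma=\mathbb E[\mu(X)\nu(X)]$. Since $a>1/2$, (1) extends by continuity to
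$$
K^{-1}\|\mu\|_{-a}^2\le\|\mu\|_\Sigma^2\le K\|\mu\|_{-a}^2.\tag{3}
$$
Finally, $S(x)=\sum_{1\le j\le x}j^{-\alpha}$.

## 2 Integration on a Shared Random Grid

Take three disjoint groups $\mathcal T_1,\mathcal T_2,\mathcal T_3$ of $q=\lfloor m/3\rfloor$ uniform grid points, and extend each periodically to the real line. Fix an integer $k>\max(a,\alpha/2)$.

For $g=1,2$, define an interpolation operator $\mathcal I_g$ as follows. Given $t$, let $s_1$ be the first point of $\mathcal T_g$ after $t$, and let $s_{i+1}$ be the first after $s_i+1/m$. Then $\mathcal I_gf(t)$ is the value at $t$ of the polynomial of degree below $k$ that interpolates $f$ at $s_1,\dots,s_k$. Let $\mu_3$ be the empirical measure of $\mathcal T_3$ on the circle.

For $\theta\in\mathbb R^p$, put $\varphi_\theta=\sum_{j\le p}j^a\theta_je_j$, so that $\|\varphi_\theta\|_{-a}=|\theta|$. We approximate $\int\varphi_\theta f$ by two rules:
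$$
V_\theta(f)=\int\varphi_\theta\,\mathcal I_1f,\qquad
U_\theta(f)=\int\varphi_\theta\,\mathcal I_2f+\mu_3\big(\varphi_\theta(f-\mathcal I_2f)\big).\tag{4}
$$
Both are weighted sums of grid values, and they use disjoint points. Let $\Gamma$ be the sum of the squared weights of $V_\theta$, added over the $p$ coordinate vectors $\theta$.

**Proposition 2.1.** *Fix $c_0>0$ and let $1\le p\le m^{1-c_0}$. For all sufficiently large $m$, there are events $\mathcal E_g$, determined by $\mathcal T_g$, whose intersection $\mathcal E$ has probability at least $1-m^{-\gamma-1}$, such that the following hold.*

*(a) For a sequence $\epsilon_m\to0$ and all $\theta$, we have $\|V_\theta-\varphi_\theta\|_{-a}\le\epsilon_m|\theta|$ on $\mathcal E_1$, and $\|U_\theta-\varphi_\theta\|_{-a}\le\epsilon_m|\theta|$ on $\mathcal E$.*

*(b) On $\mathcal E$, the squared weights of $U_\theta$ sum to at most $\|\varphi_\theta\|_0^2$.*

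*(c) $\mathbb E\Gamma\lesssim p^{\gamma+1}/m$.*

*(d) Fix $\theta$ with $\|\varphi_\theta\|_{\alpha/2}\le R$. If fixed functions $f_1,\dots,f_p$ satisfy $\|\sum_jc_jf_j\|_a\le|c|$ for all $c\in\mathbb R^p$, then*
$$
\mathbb E\sum_{j\le p}\big((U_\theta-\varphi_\theta)(f_j)\big)^2\lesssim p\,m^{-\gamma-1}S(m/p).
$$

Part (d) determines the grid error. Indeed, $p_{\rm grid}=\Delta_m^{-1/r}$ satisfies
$$
p_{\rm grid}^{\,r+1}S(m/p_{\rm grid})\asymp m^{\gamma+1},\qquad 1\le p_{\rm grid}\le m^{1-c_0}\tag{5}
$$
for some $c_0>0$. It therefore balances the bound in (d) against a truncation error of $p^{-r}$.

## 3 Differentially Private FLR under the Common Design

### 3.1 The Estimator

We use $U$ to form regressors and $V$ to form instruments, in the classical errors-in-variables sense of Reiersøl (1941). Their measurement errors are independent, so the resulting moment equation has no attenuation bias.

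Let
$$
p_*=\min\Big\{n^{\frac1{r+1}},\ (nm)^{\frac1{r+\gamma+1}},\ (\rho n^2)^{\frac1{r+2}},\ (\rho n^2m)^{\frac1{r+\gamma+2}}\Big\}.
$$
Then $\mathfrak R\asymp1\wedge(p_*\wedge p_{\rm grid})^{-r}$. Write $\mathrm{Proj}_B$ for projection onto the Euclidean ball of radius $B$, and $\mathrm{Trunc}$ for truncation to $[-1,1]$.

> **Algorithm 1: Private instrumental regression on a split grid**
>
> **Input:** The data, a dimension $p$, the budget $\rho$, and constants $C_1,\tau>0$.
>
> 1. Define $v_i,u_i\in\mathbb R^p$ by $\langle\theta,v_i\rangle=V_\theta(z_i)$ and $\langle\theta,u_i\rangle=U_\theta(z_i)$.
> 2. Set $B^2=C_1(p+\Gamma)$, $\Theta=\{\theta:\|\varphi_\theta\|_0\le R\}$ and $\theta_0=0$.
> 3. Set $T=\lfloor\sqrt{n/2}\rfloor$. Take disjoint batches $\mathcal B_t$ of sizes $n_t=\lfloor n/(2(T-t+1)^2)\rfloor$.
> 4. For $t=1,\dots,T$, draw $w_t\sim N\big(0,\frac{2B^2}{\rho n_t^2}I_p\big)$ and compute
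> $$
> \theta_t=\mathrm{Proj}_\Theta\Big[\theta_{t-1}+\frac\tau{n_t}\sum_{i\in\mathcal B_t}\mathrm{Proj}_B(v_i)\,\mathrm{Trunc}(y_i-\langle u_i,\theta_{t-1}\rangle)+\tau w_t\Big].
> $$
>
> **Return** $\hat\beta=\varphi_{\theta_T}$ and $\hat\zeta(X)=\int X\hat\beta$.

We take $p=\lfloor p_*\wedge p_{\rm grid}\rfloor$. If $p=0$, $n=1$, or $m$ is below a sufficiently large constant, we return zero instead.

**Theorem 3.1.** *Algorithm 1 is $\rho$-zCDP. Under the uniform common design, with suitable constants $C_1,\tau$,*
$$
\sup_{\mathcal P}\mathbb E\mathcal R(\hat\zeta)\lesssim\mathfrak R.
$$

### 3.2 Lower Bounds

**Theorem 3.2.** *For all $n,m\ge1$ and every predictor, private or not,*
$$
\sup_{\mathcal P}\mathbb E\mathcal R(\hat\zeta)\gtrsim
\begin{cases}
\Delta_m&\text{for every grid drawn in advance},\\
m^{-r(\gamma+1)/(r+1)}&\text{for every sequential grid},\\
m^{-\gamma}&\text{for every deterministic grid}.
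\end{cases}
$$

The proof copies $p$ features of the curve into narrow bumps, mixed by a random matrix. It then changes the slope so that every response stays the same. The rows of the matrix belonging to unsampled bumps cannot be learned, yet each affects all $p$ components of the change in slope. The deterministic case is the familiar aliasing obstruction, included for comparison.

**Theorem 3.3.** *Under the uniform common design, for all $n,m\ge1$ and $0<\rho\le1$,*
$$
\inf_{\hat\zeta\ \rho\text{-zCDP}}\ \sup_{\mathcal P}\mathbb E\mathcal R(\hat\zeta)\asymp\mathfrak R.
$$

The sequential lower bound is also sharp.

**Theorem 3.4.** *Suppose $p_*\ge m^{(\gamma+1)/(r+1)}$. There is a two-stage shared grid of at most $m$ points and a predictor, jointly $\rho$-zCDP, with*
$$
\sup_{\mathcal P}\mathbb E\mathcal R(\hat\zeta)\lesssim m^{-r(\gamma+1)/(r+1)}.
$$

### 3.3 Consequences

**The earlier common-design bound.** Every member of $\mathcal P$ satisfies Condition 3.2 and Assumption 3.3 of Li and Cai (2025), with $\kappa=\gamma$ and fixed constants. For $\gamma>2$, it also satisfies their Assumption 3.7. Their Theorem 3.8 then gives the discretization term $(\log n/m)^{r/(\gamma+2)}$. Comparing exponents gives three cases.

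- If $\alpha<(\gamma+1)^2$, then $\Delta_m$ is smaller by a power of $m$.
- If $\alpha=(\gamma+1)^2$, the powers agree.
- If $\alpha>(\gamma+1)^2$, take $\rho=1$ and $n=\lceil m^{r+1}\rceil$. Their entire bound is then $o(\Delta_m)$. By Theorem 3.2, no estimator satisfies it with a constant uniform over $\mathcal P$.

Our hard covariances vary with $m$, so the last case concerns uniformity in the covariance.

**The phase transition.** Let $p_0=\min\{n^{1/(r+1)},(\rho n^2)^{1/(r+2)}\}\ge1$. For $\alpha\ne1$, put $s=\min(\alpha,1)$. By (2), the uniform common design attains the full-curve rate $p_0^{-r}$ if and only if
$$
m\gtrsim p_0^{\max\{\gamma,\ (r+s)/(\gamma+s)\}}.
$$
The first exponent comes from measurement noise, and the second from sharing the grid.

## 4 Discussion

When the eigenfunctions are unknown, randomizing a common schedule changes the order of the error that remains at large sample sizes. In model (1), i.i.d. uniform points minimize this order among all schedules drawn in advance.

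Our upper bounds use Gaussian errors, known model parameters and both inequalities in (1). The lower bounds apply to every larger class. We do not determine the minimax rate when the lower covariance exponent $\kappa$ of Li and Cai exceeds $\gamma$, and we do not address adaptation to $\alpha$ and $\gamma$.

## Appendix A. Proof of Proposition 2.1

Write $\mathcal If(t)=\sum_lw_l(t)f(t_l)$ for either interpolation operator, and put $D(t)=s_k-t$. The nodes are $1/m$ apart, so the Lagrange formula gives
$$
\sum_l|w_l(t)|\le k(1+mD(t))^k,\qquad
|f(t)-\mathcal If(t)|\lesssim D(t)^k\sup_{[t,t+D(t)]}|f^{(k)}|.\tag{6}
$$
For $x\ge2k$, divide $(t,t+x/m]$ into $2k$ equal intervals. If each contains a point of the group, then $D(t)\le x/m$. Hence $\mathbb P(mD(t)>x)\le2ke^{-cx}$, and each moment of $mD(t)$ is bounded uniformly in $m$ and $t$.

Partition the circle into equal arcs $I$ of length $\delta\asymp(\log m)/m$, with a sufficiently large constant, and put $\ell=m\delta$. For $g=1,2$, let $\mathcal E_g$ be the event that every arc meets $\mathcal T_g$. Let $\mathcal E_3$ be the event that $\mu_3(I)\le2\delta$ for every arc. Chernoff's inequality and a union bound give the required probability. On $\mathcal E_g$, $g=1,2$, the corresponding $D(t)$ is at most $3k\delta$ for all $t$.

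**(a)** Define $\|f\|_*^2=\delta\sum_I\sup_I|f|^2$. We have $\delta\sup_If^2\le\int_If^2+2\delta\int_I|ff'|$. Thus a trigonometric polynomial of degree at most $\nu$ satisfies
$$
\|f\|_*^2\le(1+4\pi\nu\delta)\|f\|_0^2.
$$
For such a polynomial, (6) gives, on $\mathcal E_g$,
$$
\|f-\mathcal I_gf\|_*\lesssim\min\{\delta^k\|f^{(k)}\|_*,\ \ell^k\|f\|_*\}
\lesssim\ell^k\min\{(\nu\delta)^k,(\nu\delta)^{1/2}\}\|f\|_0.
$$
The dyadic frequency block of a general $f$ at scale $\nu$ has $L^2$ norm at most $C\nu^{-a}\|f\|_a$. Since $1/2<a<k$, summing over blocks gives
$$
\|f-\mathcal I_gf\|_*\lesssim\ell^k\delta^a\|f\|_a.
$$
By (4),
$$
\begin{aligned}
(V_\theta-\varphi_\theta)(f)&=-\int\varphi_\theta(f-\mathcal I_1f),\\
(U_\theta-\varphi_\theta)(f)&=(\mu_3-\mathrm{Leb})\big(\varphi_\theta(f-\mathcal I_2f)\big).
\end{aligned}\tag{7}
$$
On the stated events, each expression is at most $3\|\varphi_\theta\|_*\|f-\mathcal I_gf\|_*$ in absolute value. Also $\|\varphi_\theta\|_*\lesssim p^a|\theta|$, because $p\delta\le1$. We may therefore take $\epsilon_m=C\ell^k(m^{1-c_0}\delta)^a$.

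**(b)** On $\mathcal E$, each $w_l$ is bounded by $C\ell^k$ and supported in an arc of length $C\delta$. Every weight of $U_\theta$ is consequently at most $C\ell^k\delta\|\varphi_\theta\|_\infty$ in absolute value. Since $\|\varphi_\theta\|_\infty^2\le2p\|\varphi_\theta\|_0^2$, the squared weights sum to at most $C\ell^{2k+2}(p/m)\|\varphi_\theta\|_0^2$. The prefactor tends to zero.

**(c)** We have $\Gamma\le2p^{\gamma+1}\sum_l(\int|w_l|)^2$. If $w_l(t)w_l(t')\ne0$, the circular distance $d(t,t')$ is at most $D(t)+D(t')$. The indicator of this event is at most
$$
\frac{(1+mD(t)+mD(t'))^2}{(1+m\,d(t,t'))^2}.
$$
By (6) and the moment bounds,
$$
\mathbb E\sum_l\Big(\int|w_l|\Big)^2\lesssim\iint\frac{dt\,dt'}{(1+m\,d(t,t'))^2}\lesssim\frac1m.
$$

**(d)** Put $Q(t)=\mathbb E\sum_j(f_j-\mathcal I_2f_j)^2(t)$. By (7) and the independence of $\mathcal T_3$, the quantity to be bounded is at most $q^{-1}\int\varphi_\theta^2Q$. We claim that
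$$
\int Q\lesssim pm^{-\gamma},\qquad \sup_tQ(t)\lesssim m^{1-\gamma}.\tag{8}
$$

For $\chi_\nu(t)=e^{2\pi i\nu t}$, write $\chi_\nu-\mathcal I_2\chi_\nu=\chi_\nu d_\nu$. Translation invariance shows that the joint law of $(d_\nu(t))_{\nu\in\mathbb Z}$ does not depend on $t$. By (6),
$$
\mathbb E|d_\nu(t)|^2\lesssim\min(1,|\nu|/m)^{2k}.
$$
Expand $f$ in its absolutely convergent Fourier series. The cross terms integrate to zero, so
$$
\mathbb E\|f-\mathcal I_2f\|_0^2=\sum_\nu|\hat f(\nu)|^2\,\mathbb E|d_\nu(0)|^2\lesssim m^{-\gamma}\|f\|_a^2.
$$
This proves the first part of (8). For the second, the assumption on the $f_j$ gives
$$
\sum_j(f_j-\mathcal I_2f_j)^2(t)\le\sup_{\|f\|_a\le1}(f-\mathcal I_2f)^2(t)
\lesssim\sum_\nu(1+|\nu|)^{-\gamma}|d_\nu(t)|^2.
$$
The expectation of the last sum is $O(m^{1-\gamma})$.

Finally, split $\varphi_\theta$ after its first $J=\lfloor m/p\rfloor$ coefficients. By Cauchy–Schwarz, the first part has squared supremum norm at most $2R^2S(J)$. The second has squared $L^2$ norm at most $R^2J^{-\alpha}\le R^2S(J)/J$. Applying the two bounds in (8) to these two parts gives $\int\varphi_\theta^2Q\lesssim pm^{-\gamma}S(J)$. ∎

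## Appendix B. Proofs of the Upper Bounds

### B.1 Proof of Theorem 3.1

**Privacy.** The batch sizes sum to at most $n$. A record enters at most one batch average, whose sensitivity is $2B/n_t$. The Gaussian noise makes that step $\rho$-zCDP (Bun and Steinke, 2016). Given the preceding iterates, all other steps have identical laws on neighboring data sets. This proves privacy.

In the cases where we return zero, $\mathfrak R\asymp1$ and there is nothing more to prove. Otherwise, condition on a grid in $\mathcal E$.

**The moment equation.** Define $\theta^*\in\Theta$ by $\varphi_{\theta^*}=\beta_{\le p}$. Put $\varrho_\theta=y-\langle u,\theta\rangle$ and $g(\theta)=\mathbb E[v\varrho_\theta]$. The two rules use independent measurement errors, so
$$
\langle c,g(\theta)\rangle=\langle V_c,\beta-U_\theta\rangle_\Sigma\qquad(c\in\mathbb R^p).
$$
Thus $g(\theta)=g^*-A(\theta-\theta^*)$, where $g^*=g(\theta^*)$ and $\langle c,A\theta\rangle=\langle V_c,U_\theta\rangle_\Sigma$. For large $m$, (3) and Proposition 2.1(a) give
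$$
\langle\theta,A\theta\rangle\ge\frac{|\theta|^2}{2K},\qquad\|A\|\le2K.\tag{9}
$$
Moreover,
$$
\langle c,g^*\rangle=\langle V_c,\beta_{>p}\rangle_\Sigma-(U_{\theta^*}-\varphi_{\theta^*})(\Sigma V_c).
$$
On $\mathcal E_1$, the first term has absolute value at most $2KR|c|p^{-r/2}$, and $\|\Sigma V_c\|_a\le2K|c|$. The functions $\Sigma V_c$ depend only on $\mathcal T_1$. Applying Proposition 2.1(d) conditionally on that group yields
$$
\mathbb E\big[|g^*|^2;\mathcal E\big]\lesssim p^{-r}+pm^{-\gamma-1}S(m/p).\tag{10}
$$

**The effect of clipping.** Given the grid, $(v,\varrho_\theta)$ is centered Gaussian. Proposition 2.1(a,b) implies, for $\theta\in\Theta$,
$$
\mathbb E|v|^2\le4Kp+\sigma_{\rm x}^2\Gamma,\qquad
\mathbb E\varrho_\theta^2\le\sigma^2+9KR^2+\sigma_{\rm x}^2R^2.
$$
In particular, $P_\theta=\mathbb P(|\varrho_\theta|\le1)$ is at least a constant $P_0>0$.

We use the Gaussian covariance identity (Houdré and Pérez-Abreu, 1995). If $(v,\varrho)$ is centered Gaussian and $\varrho'$ is an independent copy of $\varrho$, then for smooth Lipschitz $F,G$,
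$$
\mathrm{Cov}(F(v),G(\varrho))=\int_0^1\mathbb E\big[\nabla F(v)\,G'(s\varrho+\sqrt{1-s^2}\,\varrho')\big]\,ds\ \mathbb E[v\varrho].
$$
By smoothing, it applies to $F=\mathrm{Proj}_B$ and $G=\mathrm{Trunc}$. Here $\|\nabla F-I\|\le\mathbf 1\{|v|>B\}$ and $\mathbb EG(\varrho_\theta)=0$. The mean update direction is therefore
$$
h(\theta)=(P_\theta I+E_\theta)g(\theta),\qquad\|E_\theta\|\le\mathbb P(|v|>B).
$$
By Markov's inequality, a sufficiently large $C_1$ ensures $\|E_\theta\|\le P_0/(8K^2)$. With $d=\theta-\theta^*$, (9) then gives
$$
\langle d,h(\theta)\rangle\le-\frac{P_0}{4K}|d|^2+2|d||g^*|,\qquad
|h(\theta)|\le4K|d|+2|g^*|.
$$
For a sufficiently small constant $\tau\le1$, it follows that
$$
|d+\tau h(\theta)|^2\le(1-c)|d|^2+C|g^*|^2.
$$

**Iteration.** Put $d_t=\theta_t-\theta^*$. Each batch is fresh and projection is nonexpansive. Hence, given the grid,
$$
\mathbb E|d_t|^2\le(1-c)\mathbb E|d_{t-1}|^2+C|g^*|^2+\frac{B^2}{n_t}+\frac{2pB^2}{\rho n_t^2}.
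$$
We have $n_t\ge n/(4(T-t+1)^2)$, $\sum_jj^4(1-c)^j<\infty$ and $(1-c)^T\lesssim1/n$. Iterating gives
$$
\mathbb E|d_T|^2\lesssim|g^*|^2+(p+\Gamma)\Big(\frac1n+\frac p{\rho n^2}\Big).
$$
The excess risk is at most $K(|d_T|^2+R^2p^{-r})$, and it is bounded by a constant on every grid. Averaging over the grid, using (10) and Proposition 2.1(c), gives
$$
\mathbb E\mathcal R\lesssim p^{-r}+\Big(p+\frac{p^{\gamma+1}}m\Big)\Big(\frac1n+\frac p{\rho n^2}\Big)+\frac{pS(m/p)}{m^{\gamma+1}}.\tag{11}
$$
Since $p\le p_*$, the middle term is $O(p^{-r})$. The function $p^{r+1}S(m/p)$ is increasing up to constants, so (5) gives the same bound for the last term. ∎

### B.2 Proof of Theorem 3.4

We may assume that $m$ is large. Put $p=\lfloor m^{(\gamma+1)/(r+1)}\rfloor$, and note that $p\ge\lfloor p_{\rm grid}\rfloor$.

First run Algorithm 1 on half the subjects, using $\lfloor m/2\rfloor$ uniform points and dimension $\lfloor p_{\rm grid}\rfloor$. Call the resulting slope $\tilde\beta$. By (3) and (11),
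$$
\mathbb E\|\tilde\beta-\beta_{\le p}\|_0^2
\lesssim p_{\rm grid}^{\gamma}\,p_{\rm grid}^{-r}+p_{\rm grid}^{-\alpha}
\lesssim m^{-\alpha/(r+1)}\asymp p/m.\tag{12}
$$
Here we used $p_{\rm grid}\gtrsim m^{1/(r+1)}$.

Next run the algorithm in dimension $p$ on the other subjects and $\lfloor m/2\rfloor$ new points. Keep $\mathcal T_1,\mathcal T_2$ uniform, but draw $\mathcal T_3$ from the density
$$
\varpi=\frac{R^2+\tilde\beta^2}{R^2+\|\tilde\beta\|_0^2}.
$$
Give each $t\in\mathcal T_3$ mass $1/(q\varpi(t))$ in $\mu_3$. This measure is unbiased for Lebesgue measure. Since $\varpi\ge1/2$, the Chernoff bound for $\mathcal E_3$ and the proofs of Proposition 2.1(a–c) still apply.

Since $\tilde\beta^2/\varpi\le2R^2$, (8) replaces the bound in part (d) by
$$
\frac1q\int\frac{\beta_{\le p}^2\,Q}{\varpi}
\lesssim pm^{-\gamma-1}+m^{-\gamma}\|\tilde\beta-\beta_{\le p}\|_0^2.
$$
By (12), its expectation is $O(pm^{-\gamma-1})=O(p^{-r})$. The rest of B.1 is unchanged.

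The new points depend on the data only through the private pilot estimate, and the stages use disjoint subjects. The grid and predictor are thus jointly $\rho$-zCDP. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Confounding through unobserved bumps

Fix a nonzero smooth function $\psi\ge0$ supported in $(0,1)$. For disjoint cells $(s_l,s_l+h)$ on the circle, consider
$$
f=\sum_lc_l\,h^{-1/2}g\big((\cdot-s_l)/h\big).
$$
Then
$$
\|f\|_s\lesssim h^{-s}|c|\tag{13}
$$
for $0\le s\le k$ when $g=\psi$, and for $|s|\le k$ when $g=\psi^{(k)}$. At $s=0$ and $s=k$, this follows from disjointness of the supports. At $s=-k$, use that $f$ is the $k$th derivative of a function with $L^2$ norm $Ch^k|c|$. Hölder's inequality gives the intermediate values. When $g=\psi^{(k)}$, the inequality $\|f\|_0^2\le\|f\|_a\|f\|_{-a}$ also gives $\|f\|_{-a}\asymp h^a|c|$.

**Lemma C.1.** *Let $1\le p\le M$. Let $\psi_1,\dots,\psi_M$ be smooth functions with disjoint supports in an arc of length at most $1/2$, satisfying $\|\sum_lc_l\psi_l\|_a\lesssim|c|$. Suppose that $\|\beta_0\|_{\alpha/2}\le R/2$ and that $b_l=\int\psi_l\beta_0$ satisfies*
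$$
b_l^2\asymp\bar b^2\lesssim p^{-r-1}\qquad\text{for every }l.
$$
*Call $l$ unseen if $\psi_l$ vanishes on the grid. Assume that at least $M/2$ indices are unseen, either surely for a sequential grid, or with probability at least $1/2$ for a grid drawn in advance. Then every predictor satisfies $\sup_{\mathcal P}\mathbb E\mathcal R\gtrsim p\bar b^2$.*

*Proof.* Divide an arc of length $1/2$, disjoint from these supports, into $p$ cells $(s_j',s_j'+h')$. Put
$$
\phi_j=h'^{-a-1/2}\psi^{(k)}\big((\cdot-s_j')/h'\big).
$$
Then $\int\phi_j\psi_l=0$, and (13) gives
$$
\Big\|\sum_jc_j\phi_j\Big\|_{-a}\asymp|c|,\qquad
\Big\|\sum_jc_j\phi_j\Big\|_{\alpha/2}^2\lesssim p^r|c|^2.\tag{14}
$$

**The prior.** Let $X^0$ have covariance $\Lambda$, and put $x_j=\int X^0\phi_j$. Draw an $M\times p$ matrix $W$ with independent $N(0,\epsilon^2/M)$ entries. Define
$$
X=X^0+\sum_l(Wx)_l\psi_l,\qquad\beta_W=\beta_0-\sum_j(W^\top b)_j\phi_j.
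$$
Since $\int X\phi_j=x_j$,
$$
\int X\beta_W=\int X\beta_0-b^\top Wx=\int X^0\beta_0.\tag{15}
$$

Let $\Phi$ and $\Psi$ be the operators with columns $\Lambda^{1/2}\phi_j$ and $\Lambda^{-1/2}\psi_l$. Their norms are bounded, and $\Phi^*\Psi=0$. The covariance of $X$ is
$$
\Sigma_W=\Lambda^{1/2}(I+\Psi W\Phi^*)(I+\Psi W\Phi^*)^*\Lambda^{1/2}.
$$
A standard Gaussian $M\times p$ matrix has expected norm at most $\sqrt M+\sqrt p$, so $\mathbb E\|W\|\le2\epsilon$. By (14),
$$
\mathbb E\|\beta_W-\beta_0\|_{\alpha/2}^2\lesssim\epsilon^2p^{r+1}\bar b^2\lesssim\epsilon^2.
$$
For a sufficiently small constant $\epsilon$, Markov's inequality therefore gives $(\Sigma_W,\beta_W)\in\mathcal P$ with probability at least $1-1/200$.

**The training data.** Let $F$ be the set of unseen indices. Reveal all training curves $X_i^0$, all errors, the auxiliary randomness, the grid, and the rows of $W$ outside $F$. By (15), these determine the training data and the predictor.

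The rows in $F$ retain their prior law. This is immediate for a grid drawn in advance. For a sequential grid, reveal a row when a point first hits its bump. Given the $X_i^0$, the errors and the auxiliary randomness, each new point depends only on rows already revealed. The claim follows by induction.

**The new curve.** Write $X^0_{\rm new}=\Lambda^{1/2}\xi$, with $\xi$ white noise. Reveal also the component of $\xi$ orthogonal to the range of $\Psi$. This determines $x=\Phi^*\xi$. Conditionally on everything revealed,
$$
\eta:=(Wx)_F\sim N\big(0,\ \epsilon^2|x|^2M^{-1}I\big).
$$
The remaining information in $X_{\rm new}$ is $\Psi_F\eta+\xi_\parallel$, where $\xi_\parallel$ is an independent standard Gaussian vector in the range of $\Psi$. The posterior of $\eta$ is therefore Gaussian with precision
$$
\frac M{\epsilon^2|x|^2}I+\Psi_F^*\Psi_F.
$$
By the first equality in (15), the prediction target is a known quantity minus $b_F^\top\eta$. It is conditionally Gaussian with variance at least
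$$
\frac{|b_F|^2}{M/(\epsilon^2|x|^2)+C}.\tag{16}
$$

By (14), $\mathbb E|x|^2\asymp p$. Since $\mathbb E|x|^4\le3(\mathbb E|x|^2)^2$, the Paley–Zygmund inequality gives $|x|^2\ge cp$ with probability at least $1/12$. This event is independent of the grid. Thus (16) is at least $cp\bar b^2$ with probability at least $1/24$.

A Gaussian variable differs from any given number by at least one standard deviation with probability greater than $0.3$. The squared prediction error is consequently at least $cp\bar b^2$ with probability at least $1/80$. Discarding parameters outside $\mathcal P$ leaves probability at least $1/80-1/200$. ∎

### C.2 Proof of Theorem 3.2

On cells of length $h\asymp1/m$, use the bumps
$$
\psi_l=h^{a-1/2}\psi\big((\cdot-s_l)/h\big).
$$
By (13), they meet the norm condition of Lemma C.1. Also $\int\psi_l\asymp m^{-(\gamma+1)/2}$.

**Grids drawn in advance.** Put $p=\lfloor p_{\rm grid}\rfloor$ and $J=\lfloor m/p\rfloor$. Among $3J$ equal arcs, choose one whose expected number of grid points is at most $m/(3J)\le p$. Let $t_0$ be its center, and divide it into $M=4p$ cells. By Markov's inequality, at least half of these are empty with probability at least $1/2$.

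Set
$$
\beta_0(t)=c\,S(J)^{-1/2}\sum_{j\le J}j^{-\alpha}\cos\big(2\pi j(t-t_0)\big).
$$
For small $c$, we have $\|\beta_0\|_{\alpha/2}\le R/2$. Every cosine is at least $1/2$ on the chosen arc, so $\beta_0\asymp S(J)^{1/2}$ there. By (5),
$$
b_l^2\asymp S(J)m^{-\gamma-1}\asymp p^{-r-1}.
$$
Lemma C.1 gives the lower bound $p^{-r}\asymp\Delta_m$.

**Sequential grids.** Take $\beta_0=R/2$, and divide an arc of length $1/2$ into $M=2m$ cells. At least half are always empty, and $\bar b^2\asymp m^{-\gamma-1}$. Apply the lemma with $p=\lfloor m^{(\gamma+1)/(r+1)}\rfloor$.

**Deterministic grids.** In the same partition, choose $m$ empty cells. Replace their bumps by the single function $m^{-1/2}\sum_l\psi_l$. Apply the lemma with $\beta_0=R/2$, $M=p=1$ and $\bar b^2\asymp m^{-\gamma}$. ∎

### C.3 Proof of Theorem 3.3

Theorem 3.1 gives the upper bound. If $p_*>p_{\rm grid}$, Theorem 3.2 gives the lower bound. Otherwise put $p=\lceil p_*\rceil\le2m^{1-c_0}$. It suffices to prove a lower bound of order $p^{-r}$.

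Take $\Sigma=\Lambda$, write $X=\sum_jj^{-a}\xi_je_j$, and set
$$
\beta=\sum_{p<j\le2p}j^a\theta_je_j,\qquad|\theta_j|\le h,\qquad h^2=cp^{-r-1}.
$$
For small $c$, these parameters belong to $\mathcal P$. Any predictor of finite risk defines $\hat\theta_j=\mathbb E_X[\hat\zeta(X)\xi_j]$, and Bessel's inequality gives $\mathcal R\ge|\hat\theta-\theta|^2$.

**Information in one record.** Condition on the grid. Write $\xi=(\xi_j)_{p<j\le2p}$, $H=\mathrm{Cov}(\mathbb E[\xi\mid z])$ and $L=(e_j(t_l))_{l\le m,\ p<j\le2p}$. Since $\mathrm{Cov}(z)\succeq\sigma_{\rm x}^2I$,
$$
\|H\|\le\min\{1,\ \sigma_{\rm x}^{-2}p^{-\gamma}\|L^\top L\|\}.
$$
The law of $z$ does not depend on $\theta$. Given $z$, the response is Gaussian with mean $\theta^\top\mathbb E[\xi\mid z]$ and variance $s^2=\sigma^2+\theta^\top(I-H)\theta$. The Fisher information of one record is therefore
$$
\mathcal J_1=s^{-2}H+2s^{-4}(I-H)\theta\theta^\top(I-H).
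$$

For independent positive semidefinite $p\times p$ matrices $Y_l$ with norms at most $b$, the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1) states that
$$
\mathbb E\Big\|\sum_lY_l\Big\|\le(e-1)\Big\|\sum_l\mathbb EY_l\Big\|+b\log p.
$$
It gives $\mathbb E\|L^\top L\|\lesssim m+p\log p\lesssim m$. Since $|\theta|^2\lesssim p^{-r}$,
$$
\mathbb E\|\mathcal J_1\|\lesssim\min(1,mp^{-\gamma}).\tag{17}
$$

**Information in a private output.** Still conditioning on the grid, let $s_i$ be the score of record $i$. The output $O$ has score $G(O)=\mathbb E[\sum_is_i\mid O]$, and its information matrix $\mathcal J$ satisfies
$$
\mathrm{tr}\,\mathcal J=\sum_i\mathbb E\langle G(O),s_i\rangle.
$$
Let $O'$ be the output after replacing record $i$ by an independent copy. Then $\langle G(O'),s_i\rangle$ has mean zero and second moment at most $\|\mathcal J_1\|\,\mathrm{tr}\,\mathcal J$.

Given both data sets, privacy bounds the chi-squared divergence between their output laws by $e^{2\rho}-1\le7\rho$. Cauchy–Schwarz yields
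$$
\mathbb E\langle G(O),s_i\rangle\le\big(7\rho\|\mathcal J_1\|\,\mathrm{tr}\,\mathcal J\big)^{1/2}.
$$
Summing over $i$, and also using $\mathcal J\preceq n\mathcal J_1$, gives $\mathrm{tr}\,\mathcal J\le\min(np,7\rho n^2)\|\mathcal J_1\|$. By (17) and $p\ge p_*$,
$$
\mathbb E\,\mathrm{tr}\,\mathcal J\lesssim\min(np,\rho n^2)\min(1,mp^{-\gamma})\le p^{r+2}.
$$

Give the coordinates of $\theta$ independent priors with density $h^{-1}\cos^2(\pi t/(2h))$ on $[-h,h]$. Apply the multivariate van Trees inequality (Gill and Levit, 1995) to the grid and the output together:
$$
\mathbb E|\hat\theta-\theta|^2\ge\frac{p^2}{\mathbb E\,\mathrm{tr}\,\mathcal J+\pi^2p/h^2}\gtrsim p^{-r}.\qquad∎
$$
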